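# Rigidity and identification of exchangeable multiplicative cascades

Claude

*Autonomous unpublished manuscript*

A multiplicative cascade is built from a base, a grid of nested intervals and a random generator. Inference for cascades usually takes the base and the grid as known, along with whether the generator conserves mass. We determine what can be learned when none of this is known. We consider non-degenerate cascades on an interval, observed up to a constant factor, whose weights are strictly positive, exchangeable and not constant. We give a complete invariant for the law of such a cascade, and deduce that a conservative cascade has the law of one with independent weights exactly when its generator is Dirichlet (beta, in base two). We then apply an arbitrary deterministic increasing homeomorphism of time to one of two cascades. Their laws are mutually singular unless the bases and invariants agree and the homeomorphism belongs to Thompson's group. When the weight ratios have a positive density, these conditions make the laws equivalent. Finally, one realization determines the base and the invariant even when it is seen through an unknown window, an unknown positive continuous gain, and an unknown absolutely continuous clock whose derivative is positive almost everywhere. A $C^1$ clock with positive derivative is itself recovered, up to an affine map.

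*Keywords:* conservative cascade; generator; identifiability; Lukacs' theorem; multifractals; quasi-invariance; Thompson's group; time change

## 1. Introduction

A *multiplicative cascade* divides an interval into $b$ cells, multiplies the mass of each cell by a random weight, and repeats this inside every cell. The integer $b$ is the *base* and the vector of weights is the *generator*. Two families dominate the applications. In the *random cascades* of Mandelbrot (1974) and Kahane and Peyrière (1976) the weights are independent. In *conservative cascades*, which Feldmann *et al.* (1998) proposed as a description of Internet traffic, they add up to one.

The central statistical question is how much of the construction can be deduced from one realization. Ossiander and Waymire (2000) studied it for random cascades, and Resnick *et al.* (2003) for conservative cascades by means of Haar wavelets. Both papers estimate the structure function of the weights. Both assume that the statistician knows the family, the base and the exact position of every cell. A measured trace comes with none of this information. Recording starts at an arbitrary moment, the unit of mass is arbitrary, and the mechanism producing the data need not keep the observer's time. The claim that a network acts as a conservative cascade thus raises a prior question: are the base, the grid and conservation properties of the observed measure, or only of one way of describing it?

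In this paper we answer this question for non-degenerate cascades with strictly positive, exchangeable, non-constant weights, normalized to have mass one. This class includes both families whenever their weights are positive and not constant. No moments are assumed beyond those needed for non-degeneracy.

First, we find all generators that produce a given law (Theorem 4.1). The distribution of a single weight is always determined, but the dependence between weights need not be. A conservative cascade and a random cascade have the same law exactly in the Dirichlet case (Corollary 4.1). In base two this is the symmetric beta generator, which is used in the simulations of Resnick *et al.* (2003). For that model, no test on the normalized trace can detect conservation.

Second, we prove a rigidity theorem (Theorem 6.1). Let time be changed by a deterministic increasing homeomorphism, with no regularity assumed. If the resulting law is not singular with respect to some cascade law, then the bases agree, the two cascade laws agree, and the homeomorphism is one of the countably many piecewise linear maps forming Thompson's group $F_b$. If the ratios of the weights have a positive density, then $F_b$ is exactly the group of increasing time changes that preserve the null sets of the cascade law.

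Third, we show that one realization suffices (Theorem 7.1). A single measurable map returns the base and the cascade law from a trace seen through an unknown window, positive continuous gain and absolutely continuous clock with almost everywhere positive derivative. All three may depend on the realization. A $C^1$ clock with positive derivative is recovered as well, up to an affine map. Over compact classes of models, with the whole interval observed, a minimum distance estimator is strongly consistent (Corollary 7.1).

The closest earlier result that we know is due to Molchan (2004). Under additional restrictions, he showed that a cascade measure with positive generators in two bases whose logarithms have irrational ratio must be Lebesgue measure. He does not need exchangeability, but he compares exact laws on the standard grids, with no change of time. Jouault *et al.* (2000) studied the apparent splitting ratios of non-conservative cascades. Formula (4.3) below is a version, for the limit measure, of the generating function of Greiner *et al.* (1998). Recovering a tree from four-point statistics is a standard idea in phylogenetics (Buneman 1971). Theorem 6.1 may be compared with the work of Fan and Sung (2025) on Gaussian multiplicative chaos, where quasi-invariance holds under the uncountable Weil–Petersson group. The magnification argument in Section 7 is in the spirit of Hochman's (2012) geometric rigidity of measures invariant under multiplication by an integer.

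Sections 2 and 3 set up the model and the notation, and Section 4 introduces the invariant. Section 5 treats time changes that produce a cascade law exactly. That result is the key both to the rigidity theorem in Section 6 and to estimation in Section 7. Section 8 discusses the hypotheses.

## 2. The exchangeable cascade

Fix an integer $b\ge2$. The words $u\in\{1,\dots,b\}^n$ index, from left to right, the closed $b$-adic subintervals $I_u$ of $[0,1]$ of length $b^{-n}$. We call these the *cells* of generation $|u|=n$. The cell $I_{uv}$ lies at *depth* $|v|$ below $I_u$.

Throughout, a *generator* is an exchangeable random vector $\mathbf W=(W_1,\dots,W_b)$ such that $W_1$ is not almost surely constant and

$$W_1>0\ \text{ a.s.},\qquad \mathrm EW_1=1/b,\qquad \mathrm E(W_1\log W_1)<0. \tag{2.1}$$

It is *conservative* if $\sum_jW_j=1$ almost surely.

Attach to each word $u$ an independent copy $(W_{u1},\dots,W_{ub})$ of $\mathbf W$. Let $\Pi_u$ be the product of the $W_v$ over the non-empty prefixes $v$ of $u$, and put

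$$Z_u=\lim_{n\to\infty}\sum_{|v|=n}\Pi_{uv}/\Pi_u,\qquad Z=Z_\varnothing .$$

Under (2.1) we have $\mathrm EZ=1$ (Kahane and Peyrière 1976; for dependent weights see Lyons 1997). Moreover,

$$Z=\sum_{j=1}^bW_jZ_j, \tag{2.2}$$

where the $Z_j$ are independent copies of $Z$, independent of $\mathbf W$. Thus $p=\Pr[Z=0]$ satisfies $p=p^b$ and $p<1$, so $Z>0$ almost surely. If $W_1$ has a moment of order greater than one, the law of $Z$ is the only non-negative mean-one solution of the distributional equation (2.2) (Durrett and Liggett 1983). We use this last fact only for beta and lognormal weights.

The masses $\Pi_uZ_u$ define a measure on infinite words. The mass $M$ of its largest atom satisfies $M=\max_jW_jM_j$, with independent copies $M_j$ of $M$. If $\mathrm EM>0$, this gives $\mathrm EM<\sum_j\mathrm EW_j\,\mathrm EM=\mathrm EM$, which is absurd. We therefore obtain a non-atomic measure $\mu$ on $[0,1]$, of full support, with

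$$\mu(I_u)=\Pi_uZ_u .$$

The distribution $P$ of the normalized measure $\bar\mu=\mu/Z$ is called a *cascade law of base $b$*. For a conservative generator $Z=1$.

## 3. Notation

Primes always refer to a second object of the same kind. Thus $\mathbf W'$ is a generator with base $b'$, measure $\mu'$ and cascade law $P'$. Derivatives are written $D\psi$.

Let $\mathcal M$ be the set of non-atomic probability measures on $[0,1]$ with full support. With the topology of uniform convergence of distribution functions it is a Polish space.

A *clock* is a continuous strictly increasing map $\psi:[0,1]\to[0,1]$. It need not be onto; its range is the window of observation. For a finite non-atomic measure $\rho$ of full support, define $\rho\circ\psi\in\mathcal M$ by

$$(\rho\circ\psi)(B)=\rho(\psi(B))/\rho(\psi[0,1]).$$

Then $(\rho\circ\psi)\circ\chi=\rho\circ(\psi\circ\chi)$. The map $(\rho,\psi)\mapsto\rho\circ\psi$ is continuous when $\rho\in\mathcal M$ and clocks carry the uniform topology.

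For an interval $J\subset[0,1]$, let $\alpha_J$ be the increasing affine map of $[0,1]$ onto $J$. The *shape* of $\rho$ on $J$ is $\rho^J=\rho\circ\alpha_J$.

The shape of $\mu$ on $I_u$ has law $P$ and depends only on the vectors attached to $u$ and its descendants. So the shapes on the cells of one generation are independent and identically distributed (i.i.d.). In particular, the relative masses of the cells at depth $d$ below a given cell have a joint law that does not depend on that cell. They are positive, and their maximum tends to zero as $d\to\infty$.

We need three characteristic functions:

$$\Phi(\mathbf t)=\mathrm E\prod_{j=1}^bW_j^{\mathrm it_j},\qquad f(t)=\mathrm EW_1^{\mathrm it},\qquad z(t)=\mathrm EZ^{\mathrm it}.$$

**Lemma 3.1.** *Let $\mathbf Y$ and $\mathbf Y'$ be random vectors with strictly positive, integrable coordinates.*

(i) *If $\mathrm E\prod_jY_j^{\mathrm it_j}=\mathrm E\prod_j(Y_j')^{\mathrm it_j}$ for all $\mathbf t$ near the origin, then $\mathbf Y\stackrel d=\mathbf Y'$.*

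(ii) *The zero set of $t\mapsto \mathrm EY_1^{\mathrm it}$ is closed and nowhere dense.*

**Proof.** With the other exponents fixed and imaginary, $\mathrm E\prod_jY_j^{s_j}$ is continuous on the strip $0\le\operatorname{Re}s_k\le1$ and holomorphic inside it. By Schwarz reflection, a function of this kind that vanishes on a boundary segment vanishes identically. This gives (ii). For (i), apply it to the difference, one variable at a time. □

## 4. The associated invariant

Wherever the denominator is non-zero, and in particular near the origin, define

$$\Theta(\mathbf t)=\frac{\Phi(\mathbf t)\,z(t_1)\cdots z(t_b)}{z(t_1+\dots+t_b)}. \tag{4.1}$$

For a conservative generator, $\Theta=\Phi$.

**Theorem 4.1.** *For two generators with the same base, the following are equivalent.*

(i) $P=P'$.

(ii) *$\Theta=\Theta'$ near the origin.*

(iii) *If $\tilde Z$ and $\tilde Z'$ are copies of $Z$ and $Z'$, independent of everything else, then*

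$$\tilde Z'\,(W_1Z_1,\dots,W_bZ_b)\stackrel d=\tilde Z\,(W_1'Z_1',\dots,W_b'Z_b'). \tag{4.2}$$

**Proof.** Put $s=t_1+\dots+t_b$. By independence,

$$\mathrm E\Big[\mu(I_2)^{-\mathrm is}\prod_j\mu(I_{1j})^{\mathrm it_j}\Big]=\Phi(s,-s,0,\dots,0)\,z(-s)\,\Phi(\mathbf t)\prod_jz(t_j),$$

$$\mathrm E\big[\mu(I_2)^{-\mathrm is}\mu(I_1)^{\mathrm is}\big]=\Phi(s,-s,0,\dots,0)\,z(-s)\,z(s).$$

Both left-hand sides are unchanged when $\mu$ is replaced by $\bar\mu$. Near the origin their ratio is $\Theta(\mathbf t)$, so (i) implies (ii). Clearing denominators in (ii) and using Lemma 3.1(i) gives (iii).

Assume (iii). Then $\Theta=\Theta'$ wherever both are defined. Take real numbers $t_u$, $|u|=n$, with sum zero. For $|v|<n$, let $t_v$ be their sum over the descendants of $v$. Provided no $z(t_v)$ vanishes, telescoping gives

$$\mathrm E\prod_{|u|=n}\bar\mu(I_u)^{\mathrm it_u}=\prod_{|v|<n}\Phi(t_{v1},\dots,t_{vb})\prod_{|u|=n}z(t_u)=\prod_{|v|<n}\Theta(t_{v1},\dots,t_{vb}). \tag{4.3}$$

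By Lemma 3.1(ii), the proviso holds for both cascades on a dense subset of the hyperplane $\sum t_u=0$. By continuity, the left-hand side of (4.3) is the same for both cascades on the whole hyperplane. It determines the joint law of the ratios of the masses of generation $n$, and hence that of the normalized masses. This proves (i). □

**Corollary 4.1.** *Fix the base $b$.*

(i) *The cascade law determines the distribution of $W_1$. Two conservative generators with the same cascade law have the same distribution.*

(ii) *Let $\mathbf W$ have independent coordinates and let $\mathbf W'$ be conservative. Then $P=P'$ if and only if, for some $a>0$, $W_1$ is $\mathrm{Beta}(a,(b-1)a)$ and $\mathbf W'$ is $\mathrm{Dirichlet}(a,\dots,a)$.*

**Proof.** We have $\Theta(t,0,\dots,0)=f(t)$, and $\Theta=\Phi$ in the conservative case. So (i) follows from Lemma 3.1(i).

In (ii), condition (4.2) reads $(W_jZ_j)_j\stackrel d=\tilde Z\,\mathbf W'$. If it holds, the sum of the non-degenerate i.i.d. variables $W_jZ_j$ is independent of their proportions. Lukacs (1955) proved that two independent, positive, non-degenerate variables whose sum is independent of their ratio are gamma with a common scale. Apply this to $W_1Z_1$ and $\sum_{j>1}W_jZ_j$. Then $W_1Z_1$ is gamma with some shape $a$, $Z$ is gamma with shape $ba$ and the same scale, and $\mathbf W'$ is Dirichlet. Also

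$$f(t)=\frac{\mathrm E(W_1Z_1)^{\mathrm it}}{z(t)}=\frac{\Gamma(a+\mathrm it)\Gamma(ba)}{\Gamma(a)\Gamma(ba+\mathrm it)},$$

which identifies the beta law.

Conversely, let the $W_j$ have this beta law, and let the $G_j$ be independent mean-one gamma variables of shape $ba$. The $W_jG_j$ are independent gamma variables of shape $a$, so $G_1$ solves (2.2) and $Z\stackrel d=G_1$. A vector of i.i.d. gamma variables is its sum times an independent Dirichlet vector, which is (4.2). □

*Example 1.* The binary conservative cascade with a uniform generator is the normalized random cascade with two independent uniform weights.

*Example 2.* Let $(\log W_j)_j$ and $(\log W_j')_j$ be exchangeable Gaussian vectors with the same marginals, of variance $\sigma^2<2\log b$, and with correlations $r>r'$. Let $G,G_1,\dots,G_b$ be independent mean-one lognormal variables of logarithmic variance $(r-r')\sigma^2$. Comparing means and covariances of logarithms gives $(W_jG_j)_j\stackrel d=G\,\mathbf W'$. Hence $Z\stackrel d=GZ'$, and (4.2) holds. The correlation between sibling weights has no effect on the law of a normalized lognormal cascade.

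## 5. Exact rigidity

We now show that the tree of cells can be read off from the law.

**Proposition 5.1.** *Let $\psi$ be a deterministic clock, and suppose that $\mu\circ\psi$ has a cascade law $P'$ of base $b'$. Then $b=b'$, $\psi=\alpha_I$ for some cell $I$, and $P=P'$.*

**Proof.** Let $A=\psi[0,1]$. By passing to the shape of $\mu$ on the smallest cell containing $A$, we may assume that this cell is $[0,1]$. We must show that $b=b'$ and that $\psi$ is the identity.

Call the images under $\psi$ of the $b'$-adic cells *primed cells*. Let $X$ be the set of points of $A$ that are not endpoints of cells or of primed cells. For distinct $x,y\in X$, let $\ell(x,y)$ be the generation of the smallest cell containing both, and define $\ell'(x,y)$ in the same way with primed cells. For four distinct points put

$$[x_1,x_2,x_3,x_4]=\ell(x_1,x_2)+\ell(x_3,x_4)-\ell(x_1,x_3)-\ell(x_2,x_4),$$

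and define $[x_1,x_2,x_3,x_4]'$ using $\ell'$.

*Step 1: the two brackets agree.* Suppose that intervals $B_1,B_2$ lie in different children $I_{vj_1},I_{vj_2}$ of a cell of generation $l$. Then $\mu(B_k)=\Pi_vW_{vj_k}Y_k$, where $\Pi_v$, the vector attached to $v$, $Y_1$ and $Y_2$ are independent. By exchangeability, whenever $f(t)\ne0$,

$$\left|\mathrm E\Big(\frac{\mu(B_1)}{\mu(B_2)}\Big)^{\mathrm it}\right|=\frac{|\Phi(t,-t,0,\dots,0)|}{|f(t)|^{2l+2}}\;\big|\mathrm E\mu(B_1)^{\mathrm it}\big|\,\big|\mathrm E\mu(B_2)^{\mathrm it}\big|. \tag{5.1}$$

Since $W_1$ is not constant, all small $t>0$ satisfy $0<|f(t)|<1$ and $\Phi(t,-t,0,\dots,0)\neq0$. The same holds for $\mathbf W'$. By Lemma 3.1(ii) and Baire's theorem, we can fix such a $t$ for which $\mathrm E\mu(B)^{\mathrm it}$ and $\mathrm E\mu'(\psi^{-1}B)^{\mathrm it}$ are non-zero for every interval $B\subset A$ with rational endpoints.

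Surround $x_1,\dots,x_4$ by small rational intervals $B_1,\dots,B_4$. Take logarithms in (5.1), add the identities for the pairs $(1,2)$ and $(3,4)$, and subtract those for $(1,3)$ and $(2,4)$. On the right only $2\gamma[x_1,x_2,x_3,x_4]$ remains, where $\gamma=-\log|f(t)|>0$. The left-hand sides depend only on the law of $\mu\circ\psi$, so they can also be computed from $\mu'$. Therefore

$$\gamma\,[x_1,x_2,x_3,x_4]=\gamma'\,[x_1,x_2,x_3,x_4]'.$$

Both brackets are integer-valued. Each takes the value 1: let $x_4$ separate from the other points in one generation, $x_3$ in the next, and $x_2$ from $x_1$ in the one after. So $\gamma/\gamma'$ and $\gamma'/\gamma$ are both integers, and the brackets agree.

*Step 2: the bases agree.* Put $k=\ell-\ell'$. By Step 1,

$$a(x)=\tfrac12\{k(x,y)+k(x,w)-k(y,w)\}$$

does not depend on the choice of distinct $y,w\in X\setminus\{x\}$. The function $a$ is locally constant on $X$, its increments $a(y)-a(x)=k(y,w)-k(x,w)$ are integers, and

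$$\ell(x,y)-\ell'(x,y)=a(x)+a(y). \tag{5.2}$$

Take a neighbourhood in $X$ on which $a$ is constant. The largest subset on whose pairs $\ell$ is constant has $b$ elements, and the largest on whose pairs $\ell'$ is constant has $b'$ elements. By (5.2), $b=b'$.

*Step 3: $a$ vanishes.* Take $x,y\in X$ with $\ell(x,y)=0$, labelled so that $j=a(y)-a(x)\ge0$, and put $m=\ell'(x,y)$. Suppose that $j+m>0$. Let $C$ be the primed cell of generation $m+j$ containing $x$. We choose $w_1,\dots,w_{b-1}\in X$ as follows. If $j\ge1$, take one point in each child of $C$ not containing $x$. If $j=0$, take one point in each of the $b-2$ children of $C$ containing neither $x$ nor $y$, and one point outside $C$, which is possible because $m\ge1$. In both cases

$$\ell'(w_i,x)-\ell'(w_i,y)=j,\qquad [w_i,w_h,x,y]'=0\quad(i\neq h).$$

By (5.2), the first identity gives $\ell(w_i,x)=\ell(w_i,y)$. Both must be zero, since $\ell(x,y)=0$. By Step 1, the second identity then gives $\ell(w_i,w_h)=0$. We have found $b+1$ points in pairwise different cells of generation one, which is impossible.

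Hence $j=m=0$, and (5.2) gives $a(x)=a(y)=0$. Every point of $X$ belongs to such a pair, because $A$ is not contained in a cell of generation one. So $\ell=\ell'$.

For each $n$, the cells and the primed cells of generation $n$ thus induce the same partition of $X$. This partition has $b^n$ classes, so $X$ meets every cell. It follows that $A=[0,1]$ and that the primed cells of generation $n$ are the cells of generation $n$. As $\psi$ is increasing, it is the identity. □

## 6. Arbitrary clocks: singularity and Thompson's group

*Thompson's group* $F_b$ consists of the increasing homeomorphisms of $[0,1]$ for which there is a finite partition of $[0,1]$ into $b$-adic cells, each of which is mapped affinely onto a $b$-adic cell. See Cannon *et al.* (1996) for the case $b=2$.

**Theorem 6.1.** *Let $\mathbf W$ and $\mathbf W'$ be generators with bases $b$ and $b'$, and let $\psi$ be any deterministic increasing homeomorphism of $[0,1]$. The law of $\mu\circ\psi$ and the law $P'$ are mutually singular unless*

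$$b=b',\qquad P=P',\qquad \psi\in F_b. \tag{6.1}$$

*Conversely, suppose that (6.1) holds and that the law of $(W_1/W_b,\dots,W_{b-1}/W_b)$ is equivalent to Lebesgue measure on $(0,\infty)^{b-1}$. Then the two laws are equivalent.*

**Proof.** Suppose that the laws are not singular. Let $Q$ be the law of $\mu'\circ\psi^{-1}$, and again call the images under $\psi$ of the $b'$-adic cells primed cells. Under $Q$, the masses of the primed cells are those of a normalized $\mathbf W'$-cascade. The measure $R=P\wedge Q$ has total mass $r>0$, and

$$P(G)+Q(G^{c})\ge r\qquad\text{for every Borel set }G\subset\mathcal M. \tag{6.2}$$

We write $\rho$ for the generic element of $\mathcal M$. For a primed cell $J$, let $\hat J$ be the smallest cell containing it. For a cell $I$, let $\check I$ be the smallest primed cell containing it.

*Step 1. There is a $K$ such that every primed cell $J$ contains a cell at depth $K$ below $\hat J$, and every cell $I$ contains a primed cell at depth $K$ below $\check I$.*

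By symmetry it suffices to prove the first assertion. Suppose that $J$ contains no cell at depth $K$ below $\hat J$. The interior of $J$ contains a common endpoint $x$ of two children of $\hat J$. Hence $J\subset I^-\cup I^+$, where $I^-$ and $I^+$ are the cells at depth $K$ immediately to the left and right of $x$.

Some primed cell contained in $J$ has its first grandchild $C^-$ to the left of $x$ and its last grandchild $C^+$ to the right of $x$. For otherwise, whenever $x$ is interior to a primed cell in $J$, it is interior to the first or the last grandchild of that cell. By induction $x$ would lie in all the leftmost, or in all the rightmost, descendants of $J$, and so would be an endpoint of $J$.

Let $S=\log(\rho(C^-)/\rho(C^+))$. Under $Q$ its law does not depend on $J$ or $K$, so there is a fixed $M$ with $Q(|S|>M)<r/2$. Under $P$ we use $C^\pm\subset I^\pm$. The weights at depths $2,\dots,K$ on the path from $\hat J$ to $I^-$ contribute to $S$ a sum of $K-1$ independent copies of $\log W_1$, and the rest of $S$ is independent of this sum. The concentration function of a sum of non-degenerate i.i.d. variables tends to zero as the number of terms grows (Petrov 1975, Chapter III). So $P(|S|\le M)<r/2$ once $K$ exceeds a fixed bound, which contradicts (6.2).

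*Step 2. There is a $d$ such that, for every primed cell $J$, no cell at depth $d$ below $\hat J$ contains a child of $J$ or has an endpoint of $J$ in its interior.*

Choose $c>0$ so that, with $Q$-probability greater than $1-r/2$, all primed cells at depth $K$ below a given one have relative mass at least $c$. Then choose $d$ so that, with $P$-probability greater than $1-r/2$, each cell at depth $d$ below a given one has less than $c$ times the mass of each cell at depth $K$. By Step 1, every cell $I$ at depth $d$ below $\hat J$ satisfies

$$P\big(\rho(I)\ge c\rho(J)\big)<r/2.$$

If $I$ contains a child of $J$, the same event has $Q$-probability greater than $1-r/2$, contradicting (6.2). If $I$ has an endpoint of $J$ in its interior, then $\check I\supset J$. By Step 1, $\rho(I)\ge c\rho(\check I)\ge c\rho(J)$ with $Q$-probability greater than $1-r/2$, which is again a contradiction.

*Step 3: passage to an exact identity.* For a $b'$-adic cell $I'$ with image $J=\psi(I')$, define the local clock

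$$\psi_{I'}=\alpha_{\hat J}^{-1}\circ\psi\circ\alpha_{I'}.$$

By Step 2 and induction, its values at the points $k(b')^{-m}$ are multiples of $b^{-(m+1)d}$. Thus any sequence of distinct cells $I_n'$ has a subsequence along which $\psi_{I_n'}$ is eventually constant at each $b'$-adic point. The limit $\chi$ is strictly increasing on these points. Put $J_n=\psi(I_n')$.

Fix $m$ and a bounded Borel function $H$ of $(b')^m$ variables. Let $H_n(\rho)$ be its value at the relative masses of the primed cells at depth $m$ below $J_n$. For large $n$, the means $h=\int H_n\,\mathrm dP$ and $h'=\int H_n\,\mathrm dQ$ do not depend on $n$.

Under $P$, the variable $H_n$ depends only on the vectors attached to $\hat J_n$ and its descendants. The generation of $\hat J_n$ tends to infinity, by Step 1 and because $|J_n|\to0$. Approximating $\mathrm dR/\mathrm dP$ in $L_1$ by functions of finitely many weights, we obtain $\int H_n\,\mathrm dR\to rh$. The same argument under $Q$ gives $\int H_n\,\mathrm dR\to rh'$. Hence $h=h'$.

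So, for every $m$, the relative $\mu$-masses of the intervals between consecutive points $\chi(k(b')^{-m})$ have the same joint law as the masses of $\bar\mu'$ in generation $m$. Their maximum therefore tends to zero in probability. Since $\mu$ has full support, $\chi$ has no jumps. It extends to a clock, and $\mu\circ\chi$ has law $P'$.

Proposition 5.1 now gives $b=b'$, $P=P'$ and $\chi=\alpha_I$ for some cell $I$. For large $n$ the range of $\chi$ is that of $\psi_{I'_n}$, which lies in no cell smaller than $[0,1]$. Hence $\chi$ is the identity.

The sequence $(I_n')$ was arbitrary. Consequently, for all but finitely many $I'$, the local clock $\psi_{I'}$ fixes $0,1/b,\dots,1$. This says that $\psi$ maps $I'$ onto a cell, and the children of $I'$ onto the children of that cell. So $\psi$ maps each cell of some fixed generation affinely onto a cell, and $\psi\in F_b$.

*Step 4: the converse.* Take a partition of $[0,1]$ into $N$ cells. An element of $\mathcal M$ is described by its $N$ shapes on these cells and its vector of $N$ masses. We claim that in these coordinates $P$ is equivalent to $P^{\otimes N}\otimes\lambda_N$, where $\lambda_N$ is Lebesgue measure on the simplex.

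List the strict ancestors $v_1,\dots,v_p$ of the $N$ cells in order of non-increasing generation, and put

$$\mathbf r_v=\Big(\frac{\mu(I_{vj})}{\mu(I_{vb})}\Big)_{j<b}=\Big(\frac{W_{vj}}{W_{vb}}\,\frac{Z_{vj}}{Z_{vb}}\Big)_{j<b}.$$

Condition on the vectors attached to the $N$ cells, to their descendants, and to $v_1,\dots,v_{i-1}$. This fixes the shapes, the vectors $\mathbf r_{v_1},\dots,\mathbf r_{v_{i-1}}$, and the $Z_{v_ij}$. By hypothesis, the conditional law of $\mathbf r_{v_i}$ is equivalent to Lebesgue measure. By induction, so is the joint law of the $\mathbf r_{v_i}$ given the shapes. These ratios are smooth coordinates on the open simplex, which proves the claim.

Now let $\psi\in F_b$ carry one partition into $N$ cells onto another, affinely on each cell. The coordinates of $\mu\circ\psi$ for the first partition are those of $\bar\mu$ for the second. By the claim, applied to both partitions, the law of $\mu\circ\psi$ is equivalent to $P$. □

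## 7. Estimation: consistency under an unknown clock

Theorem 6.1 compares two specified models. An estimator must exclude uncountably many clocks at once, including clocks fitted to the data. We begin with affine clocks.

For $\rho\in\mathcal M$, let $\rho^b_{n,k}$ be its shape on $[kb^{-n},(k+1)b^{-n}]$, and let

$$L_n^b(\rho)=b^{-n}\sum_{k=0}^{b^n-1}\delta_{\rho^b_{n,k}}$$

be the empirical law of these shapes. Fix a countable convergence-determining family $\mathcal H$ of bounded continuous functions on $\mathcal M$. For a cascade law $P$ of base $b$, let $\mathcal U(b,P)$ be the set of $\rho$ that satisfy the Wiener–Wintner type condition

$$\max_{N\le b^n}\ \sup_{\theta\in[0,1]}\ b^{-n}\Big|\sum_{k<N}\Big(H(\rho^b_{n,k})-\int H\,\mathrm dP\Big)\mathrm e^{2\pi\mathrm ik\theta}\Big|\to0\qquad\text{for all }H\in\mathcal H. \tag{7.1}$$

This set has $P$-measure one. Indeed, restricting $\theta$ to multiples of $b^{-2n}$ changes the expression by $O(b^{-n})$, and Hoeffding's inequality and the Borel–Cantelli lemma then apply.

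We use (7.1) as follows. Give $k$ the weight $G_n(\theta_nk+\xi_n)$ on some range of consecutive integers in $[0,b^n)$, and weight zero elsewhere. Here the $G_n$ are non-negative, continuous, 1-periodic and uniformly convergent. Suppose that the total weight is at least a positive constant times $b^n$, and draw $k$ in proportion to its weight. Then, for $\rho\in\mathcal U(b,P)$,

$$\text{the law of }\rho^b_{n,k}\text{ converges weakly to }P. \tag{7.2}$$

To see this, approximate $\lim G_n$ uniformly by trigonometric polynomials. The same holds along any sequence of generations tending to infinity.

**Proposition 7.1.** *Let $P,P'$ be cascade laws of bases $b,b'$. If $\rho\in\mathcal U(b,P)$ and $\rho^J\in\mathcal U(b',P')$ for some interval $J$, then $b=b'$, $P=P'$ and $|J|\in b^{\mathbb Z}$.*

**Proof.** Let $x$ be the left endpoint of $J$. For large $n$, choose $m=m(n)$ so that

$$\sigma_n=|J|\,(b')^{-n}b^m\in(b^{-3},b^{-2}].$$

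In units of $b^{-m}$, the $(b')^n$ equal parts of $J$ are $[y_k,y_k+\sigma_n]$, where $y_k=b^mx+k\sigma_n$. Pass to a subsequence along which $\sigma_n\to\sigma\in(0,\frac14]$ and the empirical law of the $y_k$ modulo one converges. The limit $\kappa$ is invariant under rotation by $\sigma$, so its support contains a point $\xi\in[\frac14,\frac12]$.

Let $0<\eta<\frac18$, and let $T$ be a tent function on $\mathbb R$ with support $[\xi-\eta,\xi+\eta]$. Draw a pair $(j,k)$, with $j\in\mathbb Z$ and $0\le k<(b')^n$, in proportion to $T(y_k-j)$. The total weight is asymptotic to $(b')^n\int T\,\mathrm d\kappa$. It is therefore of exact order $(b')^n$, and so also of exact order $b^m$.

The marginal weight of $k$ is the periodization of $T$, evaluated at $y_k$. By (7.2), the law of $(\rho^J)^{b'}_{n,k}$ tends to $P'$.

If $[j,j+1]\subset b^mJ$, the marginal weight of $j$ is

$$G_n\Big(\frac{b^mx-j}{\sigma_n}\Big),\qquad G_n(u)=\sum_{i\in\mathbb Z}T(\sigma_n(u+i)).$$

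At most two other values of $j$ have non-zero weight, and their weights are bounded. The $G_n$ are 1-periodic and converge uniformly. By (7.2), the law of $\rho^b_{m,j}$ tends to $P$.

Now $(\rho^J)^{b'}_{n,k}$ is the shape of $\rho^b_{m,j}$ on $[y_k-j,\,y_k-j+\sigma_n]$. Taking a joint weak limit, we get a pair $(\nu,\zeta)$ such that $\nu$ has law $P$, $|\zeta-\xi|\le\eta$, and $\nu^{[\zeta,\zeta+\sigma]}$ has law $P'$. Letting $\eta\to0$ shows that $\mu^{[\xi,\xi+\sigma]}$ has law $P'$.

By Proposition 5.1, $b=b'$, $P=P'$ and $\sigma\in b^{\mathbb Z}$. Since $b=b'$, the number $\sigma_n=|J|b^{m-n}$ does not depend on $n$. Hence $|J|\in b^{\mathbb Z}$. □

We pass to non-linear clocks by magnifying around a random point.

**Proposition 7.2.** *Let $P,P'$ be cascade laws of bases $b,b'$, and let $\rho\in\mathcal M$ satisfy $L_n^b(\rho)\to P$. Let $\psi_n$ be clocks, indexed by an infinite set of positive integers, with $L_n^{b'}(\rho\circ\psi_n)\to P'$. Suppose that there are a Borel set $E\subset(0,1)$ of positive measure, a constant $c>0$ and a compact set $\Sigma\subset(0,\infty)$ such that:*

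(a) *$D\psi_n\ge c$ almost everywhere on $E$;*

(b) *for each $y\in E$ there is an $s(y)\in\Sigma$ with*

$$\sup_{|h|\le(b')^{-n}}(b')^n\,|\psi_n(y+h)-\psi_n(y)-s(y)h|\to0.$$

*Then $b=b'$, $P=P'$, and $\Sigma$ contains an integer power of $b$.*

**Proof.** Let $Y$ be uniform on $E$. Since $\int_{\psi_n^{-1}B}D\psi_n\le|B|$ for Borel sets $B$, condition (a) shows that $Y$ and all the $\psi_n(Y)$ have densities bounded by one constant $C$.

Let $I_n'$ be the $b'$-adic cell of generation $n$ containing $Y$, and let $J_n=\psi_n(I_n')$. By (b), $(b')^n|J_n|\to s(Y)$, and $\chi_n=\alpha_{J_n}^{-1}\circ\psi_n\circ\alpha_{I_n'}$ tends uniformly to the identity.

Put $M=12C\max\Sigma$, and choose $m=m(n)$ so that $\lambda_n=b^m(b')^{-n}\in(1/(bM),1/M]$. Let $I_n$ be the $b$-adic cell of generation $m$ containing $\psi_n(Y)$. The points within $2(b')^{-n}\max\Sigma$ of an interior division point of generation $m$ form a set of measure at most $1/(3C)$. Hence $\Pr[J_n\subset I_n]\ge\frac12$ for large $n$. Condition on this event, and define

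$$\nu_n=\rho^{I_n},\qquad A_n=\alpha_{I_n}^{-1}(J_n),\qquad \nu_n'=(\rho\circ\psi_n)^{I_n'}=\nu_n^{A_n}\circ\chi_n.$$

The laws of $\nu_n$ and $\nu_n'$ are bounded by $2C\,L_m^b(\rho)$ and $2C\,L_n^{b'}(\rho\circ\psi_n)$, respectively. In particular they are tight.

Along a subsequence, $\lambda_n\to\lambda$ and $(\nu_n,A_n)$ converges in law to a pair $(\nu,A)$ with $|A|\in\lambda\Sigma$. By continuity, the laws of $\nu$ and $\nu^A$ are bounded by $2CP$ and $2CP'$. So, almost surely, $\nu\in\mathcal U(b,P)$ and $\nu^A\in\mathcal U(b',P')$. Proposition 7.1 gives $b=b'$, $P=P'$ and $|A|\in b^{\mathbb Z}$. Then also $\lambda\in b^{\mathbb Z}$, and $|A|/\lambda$ is the required element of $\Sigma$. □

Call a clock *regular* if it is absolutely continuous and $D\psi>0$ almost everywhere. These properties are preserved by composition and inversion. Call it *smooth* if it is $C^1$ and $D\psi>0$ everywhere. A *gain* is a strictly positive continuous function $g$ on $[0,1]$, and $g\mu$ is the measure with density $g$ with respect to $\mu$.

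**Theorem 7.1.** *There are Borel maps $\mathsf R$ and $\mathsf S$ on $\mathcal M$ with the following property. For every base $b$ and every generator $\mathbf W$, with probability one, simultaneously for all gains $g$ and all regular clocks $\psi$,*

$$\mathsf R\big((g\mu)\circ\psi\big)=(b,P).$$

*If $\psi$ is smooth, then also*

$$\mathsf S\big((g\mu)\circ\psi\big)=\frac{\psi-\psi(0)}{\psi(1)-\psi(0)}.$$

**Proof.** Say that $\rho\in\mathcal M$ is *$(b,P)$-typical* if $P$ is a cascade law of base $b$ and $L_n^b(\rho^I)\to P$ for every $b$-adic cell $I$. By (7.1), $\bar\mu$ is almost surely $(b,P)$-typical. Multiplication by a gain changes the distribution functions of the shapes of generation $n$ by $o(1)$, uniformly. On the same event, therefore, the normalization of $g\mu$ is $(b,P)$-typical for every gain $g$.

Suppose that $\rho\circ\psi=\rho'\circ\psi'$, where $\rho$ is $(b,P)$-typical, $\rho'$ is $(b',P')$-typical, and $\psi,\psi'$ are two regular clocks. Let $I'$ be any $b'$-adic cell in the range of $\psi'$. Then

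$$\chi=\psi\circ(\psi')^{-1}\circ\alpha_{I'}$$

is a regular clock, and $\rho\circ\chi=(\rho')^{I'}$. Apply Proposition 7.2 with $\psi_n=\chi$ and $E=\{y\in(0,1):D\chi(y)\in\Sigma\}$, for each compact $\Sigma\subset(0,\infty)$ for which this set has positive measure. We conclude that $(b,P)=(b',P')$ and that $D\chi\in b^{\mathbb Z}$ almost everywhere.

As $I'$ was arbitrary, the derivative of $\psi\circ(\psi')^{-1}$ lies in $b^{\mathbb Z}$ almost everywhere. If both clocks are smooth, this derivative is continuous and positive, hence constant. The two clocks then differ by an affine map.

The formulas in the theorem thus define $\mathsf R$ and $\mathsf S$ unambiguously on the measures $\rho\circ\psi$ with $\rho$ typical and $\psi$ regular, respectively smooth. It remains to check measurability. The cascade law is a Borel function of the law of the generator, so the pairs $(b,P)$ form an analytic set. The regular clocks and the smooth clocks form analytic subsets of $C[0,1]$, and the convergence required for typicality is a Borel condition on $(\rho,P)$. Hence the graphs of $\mathsf R$ and $\mathsf S$ are analytic. By Lusin's separation theorem, each map is measurable for the relative Borel $\sigma$-field of its domain. By Kuratowski's theorem, each extends to a Borel map on $\mathcal M$ (Kechris 1995, Theorems 14.7 and 12.2). □

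*Remark 7.1.* By Corollary 4.1, the observation determines the distribution of $W_1$, and hence the structure function $1+\log_b\mathrm EW_1^q$ for every $q$. A conservative cascade whose generator is not Dirichlet can be distinguished without error from the whole class of cascades with independent weights satisfying (2.1), in all bases and under all gains and regular clocks.

Over compact classes of models we can give an explicit estimator. Let $\mathcal C$ be a set of smooth clocks onto $[0,1]$ that is compact in $C^1$. For $2\le\beta\le B$, let $\mathcal P_\beta$ be a weakly compact set of cascade laws of base $\beta$. Let $\Delta$ be a metric for weak convergence. Given an observation $\nu$, let $(\hat b_n,\hat P_n,\hat\varphi_n)$ minimize

$$\Delta\big(L_n^\beta(\nu\circ\varphi),\,Q\big)\qquad\text{over }2\le\beta\le B,\ Q\in\mathcal P_\beta,\ \varphi\in\mathcal C.$$

**Corollary 7.1.** *Let $\nu=(g\mu)\circ\psi$, where $g$ is a gain, $\psi^{-1}\in\mathcal C$, $b\le B$ and $P\in\mathcal P_b$. Then, almost surely, $\hat b_n=b$ for all large $n$, $\hat P_n\to P$, and $\hat\varphi_n\to\psi^{-1}$ in $C^1$.*

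**Proof.** Let $\rho$ be the normalization of $g\mu$, which is almost surely $(b,P)$-typical. The criterion at $(b,P,\psi^{-1})$ tends to zero, and hence so does its minimum. Consider any subsequence along which $\hat b_n=b'$, $\hat P_n\to P'$ and $\hat\varphi_n\to\varphi$. Then $\psi_n=\psi\circ\hat\varphi_n$ converges in $C^1$ to $\chi=\psi\circ\varphi$, and $L_n^{b'}(\rho\circ\psi_n)\to P'$.

Proposition 7.2 applies with $E$ any open subinterval of $(0,1)$ and $\Sigma=D\chi(\bar E)$. Thus $(b',P')=(b,P)$, and $D\chi\in b^{\mathbb Z}$ on a dense set. By continuity $D\chi$ is constant. Since $\chi$ is onto, it is the identity. Compactness completes the proof. □

## 8. Concluding remarks

Exchangeability cannot simply be dropped from Theorem 6.1. Let $(W_1,W_2)$ and $(\tilde W_1,\tilde W_2)$ be independent copies of a binary generator. The non-exchangeable vector $(W_1,W_2\tilde W_1,W_2\tilde W_2)$ generates a ternary cascade that is a deterministic time change of the binary one. We do not know whether regroupings of this kind account for all the exceptions when no weight is constant.

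Some restriction on the clock is needed in Theorem 7.1. If $X$ and $X'$ are the distribution functions of any two normalized cascades, then $\psi=X^{-1}\circ X'$ is a clock with $\mu\circ\psi=\bar\mu'$. This does not conflict with Theorem 6.1, in which the clock is fixed in advance.

We have not treated weights that can vanish, and Corollary 7.1 gives no rate. On a known grid, the splitting ratios of a conservative cascade in generation $n$ are an i.i.d. sample of size $b^n$ from the generator. It would be useful to know how much smoothness of an unknown clock allows the corresponding rate $b^{-n/2}$ to be retained.
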